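# The Training Loss of Flow Matching Bounds Its Number of Sampling Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching uses optimal transport (OT) couplings in the hope that less ambiguous regression targets also give an ODE that is cheaper to integrate. Existing support for this hope concerns a single Euler step or special models, or it assumes a Lipschitz velocity. We prove a general version. Smooth the interpolation path at scale $\sigma$ by Gaussian noise with a randomized variance, and let $\mathsf R_n$ be the irreducible training loss on a uniform grid of $n$ times. For every source, target, coupling and dimension, $n$ Euler steps reach the smoothed target within total variation $40\,\mathsf R_n/(n\sigma^2)$. Only second moments are assumed, the step size is unrestricted, and the bound is sharp up to its constant. Stochastic-gradient variance therefore controls multi-step integration error. For minibatch and entropic OT with excess transport cost $\Delta$, about $\Delta/\sigma^2+d$ steps suffice, up to logarithms. On translation problems with small $\Delta$, the error has exact order $\Delta/n$, which determines the exchange rate between batch size and sampling steps. We also treat trained networks, and minibatch OT from Gaussian noise with no added smoothing.

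## 1 Introduction

A flow model has two costs. In training, it regresses on velocity targets that disagree whenever several endpoint pairs pass through the same state. In sampling, it evaluates a network once per integration step. The coupling between source and target affects both, and minibatch OT was introduced to lower both (Pooladian et al., 2023; Tong et al., 2024).

Chen and Levine (2026) ask whether these benefits can be proved and how they grow with the coupling batch size. They show that sufficiently large batches, with sufficiently weak regularization, reduce the gradient variance. By a separate argument, they show that such batches reduce the error of one Euler step. Samplers in practice take tens or hundreds of steps. This leaves a basic question: does a small regression loss make many-step sampling accurate?

The difficulty is that the loss is an average over the training path, and Euler iterates leave that path after one step. The usual remedy is a Grönwall argument, which is exponential in a Lipschitz constant that the loss does not control. For diffusion models, one can instead follow densities through each step, because the Euler map is invertible. Under a general coupling, streams of mass can approach each other and the Euler map can fold.

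We show that the loss also pays for the folds. Conditionally on the endpoints, an Euler step is a Sobolev perturbation of the identity on Gaussian space. Such a map is injective outside a set whose measure is bounded by the Dirichlet energy of the perturbation, with a constant independent of the dimension. Its first-order effect on the density vanishes after averaging over the endpoints, precisely because the velocity solves the regression problem. Only second-order terms remain, and the loss bounds them.

**Contributions.** (i) We bound the total variation error of Euler sampling by the irreducible loss, for arbitrary couplings and grids, and show that the bound is sharp (§4.1). (ii) We convert this into a bound in terms of the batch size and the entropic regularization, with a matching lower bound on translation problems (§4.2). (iii) We give a polynomial step bound for unsmoothed minibatch OT from Gaussian noise to any bounded target (§4.3).

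**Related works.** Liu et al. (2023) relate the regression loss to straightness. The Wasserstein bounds of Benton et al. (2024) and Bansal et al. (2024) involve Lipschitz constants of the velocity. For minibatch OT, Boïté et al. (2026) compare batch size with step count in a two-atom model, with one of the two fixed at one.

The closest techniques come from the probability flow ODE. Li et al. (2024) obtain total variation error $\widetilde O(d/n)$ by tracking density ratios, and Liang et al. (2025) replace $d$ by an intrinsic dimension. Both concern independent Gaussian noise. Liu et al. (2025) treat general stochastic interpolants, under further moment and smoothness hypotheses and with polynomial factors of $d$. To our knowledge, no earlier multi-step bound for general couplings depends on the data through the loss alone. Appendix A credits the tools we use.

## 2 Preliminaries

**Coupling-based FM.** Let $q_0,q_1\in\mathcal P_2(\mathbb R^d)$, and let $(X_0,X_1)\sim\pi$ be any coupling of them. Let $Z\sim\gamma=\mathcal N(0,I_d)$ and a scalar $S\ge\sigma>0$ be independent of each other and of the endpoints. The training input and target of flow matching (FM) are
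$$Y_t=(1-t)X_0+tX_1+SZ,\qquad U=X_1-X_0 .$$
A constant $S$ gives the path of Tong et al. (2024). Write $\rho_t$ for the law of $Y_t$. The optimal velocity and the irreducible loss are
$$u_t(y)=\mathbb E[U\mid Y_t=y],\qquad \mathsf R_\pi(t)=\mathbb E|U-u_t(Y_t)|^2 .$$
The density $\kappa$ of $SZ$ is positive and has bounded derivatives of all orders. Hence $u_t$ has a smooth version, which we always use.

**Euler sampling.** Take a grid $0=t_0<\dots<t_n=1$ with steps $h_j=t_{j+1}-t_j$, and set
$$\widehat Y_0\sim\rho_0,\qquad \widehat Y_{j+1}=\widehat Y_j+h_ju_{t_j}(\widehat Y_j),\qquad \operatorname{err}(\pi)=\operatorname{TV}(\widehat Y_n,Y_1).$$
Here $\operatorname{TV}(X,X')=\sup_B|\mathbb P(X\in B)-\mathbb P(X'\in B)|$. On the uniform grid we write $\operatorname{err}_n(\pi)$ and
$$\mathsf R_n(\pi)=\frac1n\sum_{j=0}^{n-1}\mathsf R_\pi(j/n).$$
This is the minimum of the FM objective when training times are drawn from the grid.

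**Online couplings.** Draw independent batches $x_1,\dots,x_k\sim q_0$ and $y_1,\dots,y_k\sim q_1$. Among nonnegative matrices $P$ with row and column sums $1/k$, minimize
$$\sum_{i,j}P_{ij}\frac{|x_i-y_j|^2}{2d}+\varepsilon\operatorname{KL}(P\,\|\,\mathbf 1\mathbf 1^\top/k^2).$$
For $\varepsilon=0$, take the minimizer of largest entropy. As in Chen and Levine (2026), $\pi_{k,\varepsilon}$ is the law of a pair drawn from $P$, averaged over the batches. The excess cost of a coupling is
$$\Delta(\pi)=\mathbb E_\pi|X_1-X_0|^2-W_2^2(q_0,q_1).$$
Comparison with an optimal permutation, whose KL term equals $\log k$, gives
$$\Delta(\pi_{k,\varepsilon})\le\Delta(\pi_{k,0})+2d\varepsilon\log k. \tag{1}$$

## 3 Jittered Smoothing for Flow Matching

Our one-step estimate involves the loss and the mean-square Jacobian of the velocity. Randomizing the smoothing variance makes the first quantity control the second. We call the smoothing *jittered* if
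$$S^2=\sigma^2(1+E),\qquad E\sim\operatorname{Exp}(1).$$
The model does not see $S$, and the regression target is unchanged.

**Algorithm 1 (FM with jittered smoothing).**

1. Draw $(X_0,X_1)$ from any coupling procedure, and draw $t$, $Z$ and $E$.
2. Form $Y_t=(1-t)X_0+tX_1+\sigma\sqrt{1+E}\,Z$.
3. Take a gradient step on $|v_\theta(t,Y_t)-(X_1-X_0)|^2$, and repeat.
4. To sample, run Euler's method from $X_0+\sigma\sqrt{1+E}\,Z$ with $X_0\sim q_0$.

Our single-time statements use the following *static setting*. The pair $(A,U)$ takes values in $\mathbb R^d\times\mathbb R^d$, is independent of $(S,Z)$, and satisfies $\mathbb E|U|^2<\infty$. We put
$$Y=A+SZ,\quad u(y)=\mathbb E[U\mid Y=y],\quad \mathsf R=\mathbb E|U-u(Y)|^2,\quad \mathsf J=\mathbb E\|\nabla u(Y)\|_F^2 .$$
A superscript $(\nu)$ indicates plain Gaussian smoothing, with $S^2=\nu$.

**Lemma 3.1 (The loss controls the Jacobian).** *In the static setting:*

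*(i) With jittered smoothing, $\mathsf J\le\mathsf R/\sigma^2$.*

*(ii) For $0<\nu_1<\nu_2$, we have $\int_{\nu_1}^{\nu_2}\mathsf J^{(\nu)}d\nu=\mathsf R^{(\nu_2)}-\mathsf R^{(\nu_1)}$.*

*(iii) If $S^2=\nu$ and $U$ is bounded, then $\mathsf J=\frac1{2\nu}\mathbb E\big[|U-u(Y)|^2(|Z|^2-d)\big]$.*

## 4 Main Results

All proofs are in Appendix B.

### 4.1 On integration error for an arbitrary coupling

The training path moves $Y$ to $Y+hU$, whereas the sampler moves it to $Y+hv(Y)$. The next estimate compares the two laws. It does not require the Euler map to be injective.

**Proposition 4.1 (One step).** *In the static setting, with any $S\ge\sigma$, let $v\in C^1(\mathbb R^d;\mathbb R^d)$ and define*
$$\mathsf e^2=\sigma^{-2}\,\mathbb E|(v-u)(Y)|^2+\mathbb E\|\nabla(v-u)(Y)\|_F^2 .$$
*Then, for every $h>0$,*
$$\operatorname{TV}\big(Y+hv(Y),\,Y+hU\big)\le\frac h2\,\mathsf e+h^2\Big(\frac2{\sigma^2}\mathbb E|v(Y)-U|^2+37\,\mathbb E\|\nabla v(Y)\|_F^2\Big).$$

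No measurable map increases total variation, so these errors add up without amplification. This gives the main theorem.

**Theorem 4.2 (The loss bounds the integration error).** *Let the dimension, the marginals $q_0,q_1\in\mathcal P_2(\mathbb R^d)$, their coupling $\pi$ and the grid be arbitrary.*

*(i) With jittered smoothing,*
$$\operatorname{err}(\pi)\le\frac{40}{\sigma^2}\sum_{j=0}^{n-1}h_j^2\,\mathsf R_\pi(t_j).$$
*In particular, for every $n\ge1$,*
$$\boxed{\ \operatorname{err}_n(\pi)\le\frac{40\,\mathsf R_n(\pi)}{n\,\sigma^2}.\ } \tag{2}$$

*(ii) With plain Gaussian smoothing, the bound holds on average over the variance:*
$$\frac1{\sigma^2}\int_{\sigma^2}^{2\sigma^2}\operatorname{err}^{(\nu)}(\pi)\,d\nu\le\frac{40}{\sigma^2}\sum_{j=0}^{n-1}h_j^2\,\mathsf R^{(2\sigma^2)}_\pi(t_j).$$

The dimension enters only through the loss, which is summed over coordinates. The marginals may be discrete or singular. The theorem also covers plans computed with finitely many Sinkhorn iterations, if $q_0,q_1$ denote the marginals that those plans actually produce.

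We can now connect the two quantities that Chen and Levine (2026) study separately.

**Corollary 4.3 (Gradient variance controls sampling).** *Use jittered smoothing, draw training times uniformly from $\{0,1/n,\dots,(n-1)/n\}$, and let the model have a trainable additive output bias. Let $\mathsf V_\pi(\theta)$ be the trace of the covariance of the per-sample gradient. Then*
$$\operatorname{err}_n(\pi)\le\frac{10}{n\sigma^2}\,\inf_\theta\mathsf V_\pi(\theta).$$

These statements concern the optimal velocity. The same argument applies to a trained network.

**Theorem 4.4 (Trained velocities).** *Let $S\ge\sigma$ be arbitrary, and run Euler's method with $C^1$ fields $v_{t_j}$ in place of $u_{t_j}$. Let $\mathsf e_j$ be the error in Proposition 4.1 at time $t_j$. Then*
$$\operatorname{TV}(\widehat Y_n,Y_1)\le\frac12\sum_jh_j\mathsf e_j+\sum_jh_j^2\Big(\frac2{\sigma^2}\mathbb E|v_{t_j}(Y_{t_j})-U|^2+37\,\mathbb E\|\nabla v_{t_j}(Y_{t_j})\|_F^2\Big).$$

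The second sum can be estimated from training samples. The first contains a Jacobian error as well as an $L^2$ error. Some such term is needed, since $L^2$ accuracy alone does not control deterministic samplers in total variation (Li et al., 2024).

The dependence of (2) on its three parameters cannot be improved.

**Proposition 4.5 (Sharpness).** *Let $d=1$ and $X_0=0$, and let $X_1$ be uniform on $\{-a,a\}$, where $\sigma\le a\le n\sigma$. With jittered smoothing and universal implied constants,*
$$\operatorname{err}_n\asymp\frac{\mathsf R_n}{n\sigma^2}\asymp\frac{a}{n\sigma}.$$

### 4.2 On the trade between batch size and sampling steps

We now bound the loss by the excess transport cost. This bound degenerates near the endpoints, so we take shorter steps there. For $n\ge4$ and $L\ge1$, the *logit grid* has $t_0=0$, $t_n=1$ and
$$\log\frac{t_j}{1-t_j}=-L+(j-1)\lambda\quad(1\le j\le n-1),\qquad\lambda=\frac{2L}{n-2}.$$

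**Theorem 4.6 (Excess cost bounds the number of steps).** *Let $m_2=\mathbb E|X_0|^2+\mathbb E|X_1|^2$ and $L=\log(e+nm_2/\sigma^2)$. With jittered smoothing and the logit grid, every coupling satisfies*
$$\operatorname{err}(\pi)\le\frac{CL}{n}\Big(\frac{\Delta(\pi)}{\sigma^2}+dL\Big),$$
*where $C$ is universal. In particular, for all $k\ge1$ and $\varepsilon\ge0$,*
$$\operatorname{err}(\pi_{k,\varepsilon})\le\frac{CL}{n}\Big(\frac{\Delta(\pi_{k,0})+2d\varepsilon\log k}{\sigma^2}+dL\Big).$$

For compactly supported marginals and $d\ge5$, one has $\Delta(\pi_{k,0})=O(k^{-2/d})$ (Chizat et al., 2020). The guaranteed number of steps therefore falls polynomially in $k$ until $\Delta$ is of order $d\sigma^2$. From then on, $\widetilde O(d)$ steps give constant accuracy. This is the order known for diffusion from independent Gaussian noise, and here it holds between arbitrary distributions.

**Remark 4.7.** Suppose $q_1$ is supported in a closed convex set of diameter $D$, and project the output onto that set. The projection is a contraction and $\mathbb E|SZ|^2=2d\sigma^2$. The squared Wasserstein distance to the *unsmoothed* target $q_1$ is therefore at most $2D^2\operatorname{err}(\pi)+4d\sigma^2$.

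A decreasing upper bound does not determine the true exchange rate. We determine it when the target is a translate of the source.

**Theorem 4.8 (Exact exchange rate).** *Let $q_0$ be compactly supported, let $q_1$ be a translate of $q_0$, and use jittered smoothing. There is $c>0$, depending only on $d$, $\sigma$ and the support of $q_0$, with the following property. Whenever $\Delta=\Delta(\pi_{k,\varepsilon})\le c$, every $n\ge1$ satisfies*
$$\frac\Delta2\le\mathsf R_n(\pi_{k,\varepsilon})\le\Delta,\qquad \frac{c\,\Delta}{n}\le\operatorname{err}_n(\pi_{k,\varepsilon})\le\frac{40\,\Delta}{n\sigma^2}.$$

For $\varepsilon=0$, this $\Delta$ is the expected squared Wasserstein distance between two independent $k$-samples from $q_0$. At fixed $\sigma$, for all large $k$ and all $n$, we obtain:

| $q_0$ | order of $\operatorname{err}_n(\pi_{k,0})$ |
|---|---|
| finitely many atoms, at least two | $k^{-1/2}/n$ |
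| uniform on $[0,1]^2$ | $(\log k)/(kn)$ |
| uniform on $[0,1]^d$, $d\ge3$ | $k^{-2/d}/n$ |

The first row holds because $W_2^2$ is comparable to total variation on a finite set. The others use the known matching rates (Ajtai et al., 1984; Goldman and Trevisan, 2021).

### 4.3 On Gaussian noise without added smoothing

Image models usually take $S=0$. A Gaussian minibatch then supplies some smoothing of its own, because the OT plan does not depend on the mean of the noise batch.

**Theorem 4.9.** *Let $S=0$ and $q_0=\mathcal N(0,I_d)$, and let $q_1$ have support of diameter at most $D$. Let $\pi=\pi_{k,\varepsilon}$ with any $k\ge1$ and $\varepsilon\ge0$. Then $u_t$ is smooth for $t<1$. On the logit grid with $L\ge\log(e+knD^2)$, for which $1-t_{n-1}\le e^{-L}$,*
$$\operatorname{TV}(\widehat Y_{n-1},Y_{t_{n-1}})\le\frac{C\sqrt d\,L^3}{n}\,(1+k\mathsf M),\qquad \mathsf M=\sup_{0<t<1}t^2\,\mathsf R_\pi(t)\le d,$$
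*where $C$ is universal. If $q_1$ is finitely supported and $\varepsilon=0$, then $k\mathsf M\le C_{q_1}\sqrt{\log(2k)}$.*

For a fixed finite dataset, the distributional error is thus $\widetilde O(1/n)$, with only logarithmic dependence on the batch size.

## 5 Conclusion

For smoothed flow matching, the irreducible loss bounds the multi-step integration error under every coupling. Gradient variance and sampling cost are therefore governed by a common quantity, which OT minibatches control through the excess transport cost.

Two questions remain open. Without added smoothing, Theorem 4.9 proves convergence but shows no gain from larger batches, and we do not know whether its factor $k$ is necessary. Also, our errors compare distributions. We do not settle the conjecture of Boïté et al. (2026) on the error of individual trajectories.

## References

- M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica*, 1984.
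- L. Ambrosio, E. Bruè and D. Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Advances in Mathematics*, 2018.
- V. Bansal, S. Roy, P. Sarkar and A. Rinaldo. On the Wasserstein convergence and straightness of rectified flow. arXiv preprint, 2024.
- J. Benton, G. Deligiannidis and A. Doucet. Error bounds for flow matching methods. *TMLR*, 2024.
- S. Boïté, J. Delon and K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
- G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM Journal on Optimization*, 2023.
- P. Chen and S. Levine. Scaling online optimal transport minibatches for flow matching. arXiv:2610.18838, 2026.
- L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.
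- C. Finlay, J.-H. Jacobsen, L. Nurbekyan and A. Oberman. How to train your neural ODE: the world of Jacobian and kinetic regularization. *ICML*, 2020.
- K. Fukumizu, W. Huang, H. Bao, S. Xu and N. Chandramoorthy. Flow matching from viewpoint of proximal operators. arXiv:2602.12683, 2026.
- M. Goldman and D. Trevisan. Convergence of asymptotic costs for random Euclidean matching problems. *Probability and Mathematical Physics*, 2021.
- D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, 2011.
- J. Jeon. Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230, 2026.
- G. Li, Y. Wei, Y. Chi and Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv preprint, 2024.
- J. Liang, Z. Huang and Y. Chen. Low-dimensional adaptation of diffusion models: convergence in total variation. *COLT*, 2025.
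- X. Liu, C. Gong and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*, 2023.
- Y. Liu, R. Hu, Y. Chen and L. Huang. Finite-time convergence analysis of ODE-based generative models for stochastic interpolants. arXiv preprint, 2025.
- Z. Liu, J. Olszewski and J. Xu. Potential flow, stress, and straightness in flow matching: Euler error on Gaussian-mixture targets. arXiv:2611.18343, 2026.
- D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd edition. Springer, 2006.
- A.-A. Pooladian et al. Multisample flow matching: straightening flows with minibatch couplings. *ICML*, 2023.
- R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 1974.
- E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.
- A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*, 2024.
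- C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

## A Further Related Works

**Minibatch plans and Euler error.** Jeon (2026) gives sharp asymptotics for the expected batch plan in the semidiscrete case. Fukumizu et al. (2026) describe the OT velocity through proximal operators and derive rates for minibatch training under a manifold hypothesis. Liu et al. (2026) compare predictors of Euler error on Gaussian mixtures, including a loss-based measure of straightness. Finlay et al. (2020) penalize the Frobenius norm of the Jacobian to make neural ODEs cheaper to solve, and the same norm appears in Theorem 4.4.

**Tools.** Lemma B.1 is an explicit vector-valued form of the Gaussian Lusin–Lipschitz estimate of Ambrosio et al. (2018), and its proof follows their semigroup strategy. It uses the Rota–Stein maximal inequality (Stein, 1970). The density in Lemma B.2 is the finite-dimensional form of that of Ramer (1974). Bounding total variation through a one-sided density comparison follows Li et al. (2024). Lemma 3.1(ii) is a variant of the formula for the derivative of the minimum mean-square error (Guo et al., 2011). Inequality (7) is a form of the inequality of Carlier (2023). Our contribution is to apply the injectivity estimate separately to each endpoint pair, to cancel the first-order term by the regression identity, and to remove the Jacobian by jittering.

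## B Missing Proofs

### B.1 Lemma 3.1

Let $\rho(y)=\mathbb E\,\kappa(y-A)$ and $w(y)=\mathbb E[|U-u(y)|^2\kappa(y-A)]$. Both are smooth, and $\int w=\mathsf R$. For each fixed $c\in\mathbb R^d$, the bias–variance decomposition reads
$$\mathbb E[|U-c|^2\kappa(y-A)]=w(y)+\rho(y)|c-u(y)|^2. \tag{3}$$
Apply the Laplacian in $y$, written $\operatorname{Lap}$, and then set $c=u(y)$. This gives
$$\mathbb E\big[|U-u(y)|^2\operatorname{Lap}\kappa(y-A)\big]=\operatorname{Lap}w(y)+2\rho(y)\|\nabla u(y)\|_F^2. \tag{4}$$
Let $\chi_N=\chi(\cdot/N)$ be smooth compactly supported cutoffs increasing to $1$. Then $|\int\chi_N\operatorname{Lap}w|\le\|\operatorname{Lap}\chi_N\|_\infty\,\mathbb E|U|^2\to0$.

(i) Let $\varphi_\nu$ be the density of $\mathcal N(0,\nu I_d)$, so that $\kappa=\int_0^\infty e^{-r}\varphi_{\sigma^2(1+r)}\,dr$. The heat equation and integration by parts in $r$ give
$$\tfrac{\sigma^2}{2}\operatorname{Lap}\kappa=\kappa-\varphi_{\sigma^2}\le\kappa .$$
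The left side of (4) is therefore at most $2w/\sigma^2$. Integrate against $\chi_N$ and use monotone convergence to get $\mathsf J\le\mathsf R/\sigma^2$.

(ii) Take $\kappa=\varphi_\nu$. Differentiate (3) in $\nu$ and set $c=u(y)$. Comparing with (4) gives
$$\partial_\nu w=\tfrac12\operatorname{Lap}w+\rho\|\nabla u\|_F^2 .$$
Integrate against $\chi_N$ and over $[\nu_1,\nu_2]$, and let $N\to\infty$.

(iii) Insert $\operatorname{Lap}\varphi_\nu(x)=\nu^{-1}(|x|^2/\nu-d)\varphi_\nu(x)$ into (4) and integrate against $\chi_N$. Dominated convergence applies on the left, since $U$ and $u$ are bounded. ∎

### B.2 Proposition 4.1

We first prove two lemmas on Gaussian space. In both, $f\in C^1(\mathbb R^d;\mathbb R^d)$ satisfies
$$H=\mathbb E|f(Z)|^2<\infty,\qquad K=\mathbb E\|\nabla f(Z)\|_F^2<\infty .$$

**Lemma B.1 (Injectivity outside a small set).** *There is a Borel set $G$ with $\gamma(G^c)\le29K$ on which $\|\nabla f\|_F\le2/5$ and $z\mapsto z+f(z)$ is injective.*

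*Proof.* We may assume $K>0$. Let $P_\tau F(z)=\mathbb EF(e^{-\tau}z+\sqrt{1-e^{-2\tau}}Z)$ be the Ornstein–Uhlenbeck semigroup. Put $F=\|\nabla f\|_F$ and
$$g_1=\Big(\int_0^\infty|\partial_\tau P_\tau f|^2d\tau\Big)^{1/2},\qquad g_2=\sup_{\tau\ge0}P_\tau F .$$
If $f=\sum_mf_m$ is the Hermite expansion, then $\|g_1\|_{L^2(\gamma)}^2=\frac12\sum_mm\|f_m\|_{L^2(\gamma)}^2=K/2$.

Wherever $g_1<\infty$, the Cauchy–Schwarz inequality shows that $P_\tau f$ converges as $\tau\downarrow0$. The limit equals $f$ almost everywhere, since $P_\tau f\to f$ in $L^2(\gamma)$. So, outside a Borel null set $\mathcal N_0$,
$$|f-P_\tau f|\le\sqrt\tau\,g_1\qquad\text{for all }\tau>0. \tag{5}$$

We also have $\|g_2\|^2_{L^2(\gamma)}\le4K$. To see this, let $(\xi_\tau)$ be the stationary Ornstein–Uhlenbeck process. By reversibility, $P_\tau F(\xi_\tau)=\mathbb E[F(\xi_0)\mid\xi_s,\,s\ge\tau]$ is a reverse martingale. Its conditional expectation given $\xi_0$ is $P_{2\tau}F(\xi_0)$, so Doob's and Jensen's inequalities give the claim.

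Let $G=\{g_1\le2/5,\ g_2\le2/5\}\setminus\mathcal N_0$. Chebyshev's inequality gives $\gamma(G^c)\le\frac{25}4\cdot\frac92K\le29K$. On $G$ we have $F\le g_2\le2/5$.

Take $z,z'\in G$ at distance $r>0$. Choose $\tau$ with $e^{2\tau}-1=r^2/4$, so that $\tau\le r^2/8$. The function
$$x\mapsto\log P_\tau F(x)+\frac{|x|^2}{2(e^{2\tau}-1)}$$
is the logarithm of a Laplace transform, and hence convex. On the segment $[z,z']$ it follows that
$$P_\tau F\le\exp\Big(\frac{r^2}{8(e^{2\tau}-1)}\Big)\max\{P_\tau F(z),P_\tau F(z')\}\le\frac25\sqrt e .$$
Since $\nabla P_\tau f=e^{-\tau}P_\tau\nabla f$, we get $|P_\tau f(z)-P_\tau f(z')|\le\frac25\sqrt e\,r$. Together with (5), this gives
$$|f(z)-f(z')|\le\frac25\Big(\frac1{\sqrt2}+\sqrt e\Big)r<r .$$
Therefore $z+f(z)\ne z'+f(z')$. ∎

Write $\ell_f(z)=\operatorname{div}f(z)-\langle z,f(z)\rangle$. The standard identities for the Gaussian divergence (Nualart, 2006, §1.3) are
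$$\mathbb E\,\ell_f(Z)=0,\qquad \mathbb E\,\ell_f(Z)^2=H+\mathbb E\operatorname{tr}\big[(\nabla f(Z))^2\big]\le H+K. \tag{6}$$

**Lemma B.2 (Second-order change of variables).** *For every Borel $\psi:\mathbb R^d\to[0,1]$,*
$$\mathbb E\big[\psi(Z+f(Z))\,(1+\ell_f(Z))\big]\le\mathbb E\psi(Z)+2H+37K .$$

*Proof.* If $\|B\|_F\le2/5$, the power series of the logarithm gives
$$\log\det(I+B)\ge\operatorname{tr}B-\sum_{j\ge2}\frac{\|B\|_F^j}{j}\ge\operatorname{tr}B-\|B\|_F^2 .$$
Let $G$ be as in Lemma B.1. On $G$, this bound and $e^x\ge1+x$ yield
$$\Lambda:=\det(I+\nabla f)\,e^{-\langle z,f\rangle-|f|^2/2}\ \ge\ 1+\ell_f-\tfrac12|f|^2-\|\nabla f\|_F^2 .$$
Since $z\mapsto z+f(z)$ is injective on $G$, the area formula gives
$$\int_G\psi(z+f(z))\,\Lambda(z)\,d\gamma(z)\le\mathbb E\psi(Z).$$
So $G$ contributes at most $\mathbb E\psi(Z)+H/2+K$ to the left side of the lemma.

By (6), the complement of $G$ contributes at most
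$$\gamma(G^c)+\sqrt{\gamma(G^c)(H+K)}\le29K+\tfrac32(H+K)+\tfrac{29}6K .$$
The two error terms add up to at most $2H+37K$. ∎

*Proof of Proposition 4.1.* We may assume that the right side is finite. For $\omega=(A,U,S)$, define
$$f_\omega(z)=\frac hS\big(v(A+Sz)-U\big).$$
Then $\nabla f_\omega(Z)=h\nabla v(Y)$, and
$$Y+hv(Y)=A+hU+S\big(Z+f_\omega(Z)\big),\qquad Y+hU=A+hU+SZ .$$
Fix a Borel set $B$. Put $\ell=\ell_{f_\omega}(Z)$ and $I=\mathbf 1_B(Y+hv(Y))$. For almost every $\omega$, Lemma B.2 applies with $\psi(z)=\mathbf 1_B(A+hU+Sz)$. Averaging over $\omega$ and using $S\ge\sigma$, we obtain
$$\mathbb EI+\mathbb E[I\ell]\le\mathbb P(Y+hU\in B)+h^2\Big(\frac2{\sigma^2}\mathbb E|v(Y)-U|^2+37\,\mathbb E\|\nabla v(Y)\|_F^2\Big).$$

It remains to bound the first-order term $\mathbb E[I\ell]$. Define $\ell'$ as we defined $\ell$, but from the field $z\mapsto\frac hS(v-u)(A+Sz)$. By (6), $\ell$ is square-integrable, $\mathbb E\ell'=0$ and $\mathbb E\ell'^2\le h^2\mathsf e^2$. For $\chi\in C_c^\infty(\mathbb R^d)$, Gaussian integration by parts given $\omega$ shows that
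$$\mathbb E[\chi(Y)\ell]=-h\,\mathbb E\langle\nabla\chi(Y),v(Y)-U\rangle=-h\,\mathbb E\langle\nabla\chi(Y),v(Y)-u(Y)\rangle=\mathbb E[\chi(Y)\ell'].$$
The middle equality is the regression identity $u(Y)=\mathbb E[U\mid Y]$. Hence $\mathbb E[\ell\mid Y]=\mathbb E[\ell'\mid Y]$. Since $I$ is a function of $Y$,
$$|\mathbb E[I\ell]|=\big|\mathbb E[(I-\tfrac12)\ell']\big|\le\tfrac h2\,\mathsf e .$$
Taking the supremum over $B$ completes the proof. ∎

### B.3 Theorems 4.2 and 4.4, and Corollary 4.3

Let $\Phi_j(y)=y+h_jv_{t_j}(y)$. We have $Y_{t_{j+1}}=Y_{t_j}+h_jU$, and $\Phi_j$ does not increase total variation. Therefore
$$\operatorname{TV}(\widehat Y_{j+1},Y_{t_{j+1}})\le\operatorname{TV}(\widehat Y_j,Y_{t_j})+\operatorname{TV}\big(\Phi_j(Y_{t_j}),\,Y_{t_j}+h_jU\big).$$
Apply Proposition 4.1 with $A=(1-t_j)X_0+t_jX_1$ and sum over $j$. This proves Theorem 4.4.

For $v=u$ we have $\mathsf e_j=0$, and step $j$ costs at most $h_j^2(2\mathsf R/\sigma^2+37\mathsf J)$, evaluated at time $t_j$. Lemma 3.1(i) now gives Theorem 4.2(i).

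By Lemma 3.1(ii), $\mathsf R^{(\nu)}$ is nondecreasing in $\nu$, and the average of $\mathsf J^{(\nu)}$ over $[\sigma^2,2\sigma^2]$ is at most $\mathsf R^{(2\sigma^2)}/\sigma^2$. This gives Theorem 4.2(ii).

The gradient with respect to the output bias is $2(v_\theta(t,Y_t)-U)$. Its mean conditional variance given $(t,Y_t)$ is $4\mathsf R_n(\pi)$, as in Chen and Levine (2026). So $\mathsf V_\pi(\theta)\ge4\mathsf R_n(\pi)$ for every $\theta$, and Corollary 4.3 follows from (2). ∎

### B.4 Proposition 4.5

By scaling, take $\sigma=1$. Use the time $s=at\in[0,a]$, in which the step is $\tau=a/n\le1$.

The noise $\xi=SZ$ is distributed as the sum of independent Gaussian and Laplace variables, so $\kappa$ is even and log-concave. Thus $p=-(\log\kappa)'$ is odd and nondecreasing. Also $p(1)>0$, because $\kappa$ is a mixture of centered Gaussians. The velocity in time $s$ is
$$\bar u(s,y)=\tanh\Big(\frac12\int_{s-y}^{s+y}p\Big).$$
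It is nondecreasing in $y$. For $y\ge0$, it is also nonnegative and nondecreasing in $s$.

Let $y(s)$ be the exact trajectory from $y(0)=1$. Then $\ddot y=\partial_s\bar u+\bar u\,\partial_y\bar u\ge0$ and $\ddot y(0)=p(1)$. So $\ddot y\ge c_1>0$ on some interval $[0,s_1]$, where $c_1$ and $s_1\le1$ are universal.

Let $\hat y_j$ be the Euler iterates from $1$, and set $e_j=y(j\tau)-\hat y_j$. By induction and the monotonicity of $\bar u$ in $y$,
$$e_{j+1}\ge e_j+\int_{j\tau}^{(j+1)\tau}\big((j+1)\tau-s\big)\,\ddot y(s)\,ds\ge0 .$$
If $\tau\le s_1$, at least $s_1/(2\tau)$ steps contribute at least $c_1\tau^2/2$ each. Otherwise, the first step contributes at least $c_1s_1^2/2$. In both cases $e_n\ge c_2\tau$ for a universal $c_2>0$.

Let $F$ be the distribution function of $\xi$. The smoothed target has distribution function $F_a(y)=\frac12F(y-a)+\frac12F(y+a)$. The exact flow preserves quantiles and the Euler map is increasing, so
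$$\mathbb P(\widehat Y_n\le\hat y_n)=F(1)=F_a(y(a)).$$
The last identity gives $0<2F(1)-1\le F(y(a)-a)\le F(1)$, so $|y(a)-a|$ is bounded by a universal constant. Consequently,
$$\operatorname{err}_n\ge F_a(y(a))-F_a(\hat y_n)\ge\frac12\int_{y(a)-c_2\tau}^{y(a)}\kappa(y-a)\,dy\ge c_3\tau .$$

Predicting $U$ by $a\operatorname{sign}(Y_t)$ gives
$$\mathsf R_n\le\frac{4a^2}n\sum_{j\ge0}\mathbb P(\xi>j\tau)\le4a\,(\tau+\mathbb E|\xi|)\le Ca .$$
With (2), we conclude that $c_3a/n\le\operatorname{err}_n\le40\,\mathsf R_n/n\le40\,Ca/n$. ∎

### B.5 Theorem 4.6

**Lemma B.3.** *For $0<t<1$, there is a map $w_t:\mathbb R^d\to\mathbb R^d$ with Lipschitz constant at most $1/(t(1-t))$ such that every coupling of $q_0$ and $q_1$ satisfies*
$$\mathbb E_\pi\big|U-w_t((1-t)X_0+tX_1)\big|^2\le\frac{\Delta(\pi)}{2t(1-t)}.$$

*Proof.* By duality (Villani, 2003, Theorem 2.9), there is a proper lower semicontinuous convex $\phi$ with $\int\phi\,dq_0+\int\phi^*dq_1=\max_\pi\mathbb E_\pi\langle X_0,X_1\rangle$. The gap
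$$\Gamma(x_0,x_1)=\phi(x_0)+\phi^*(x_1)-\langle x_0,x_1\rangle$$
therefore has mean $\Delta(\pi)/2$ under $\pi$.

Each $y$ equals $(1-t)x_0'+tx_1'$ for a unique pair with $x_1'\in\partial\phi(x_0')$. Indeed, $x_0'$ is the minimizer of $t\phi(x)+\frac{1-t}2|x|^2-\langle x,y\rangle$. Set $w_t(y)=x_1'-x_0'$.

For two points with increments $\delta y$ and $\delta w$, monotonicity of $\partial\phi$ gives $\langle\delta y-t\,\delta w,\ \delta y+(1-t)\delta w\rangle\ge0$. Solving this quadratic inequality yields $|\delta w|\le|\delta y|/\min(t,1-t)$, which implies the Lipschitz bound.

Now let $y=(1-t)x_0+tx_1$. Adding the subgradient inequalities for $\phi$ at $x_0'$ and for $\phi^*$ at $x_1'$ gives
$$\Gamma(x_0,x_1)\ge-\langle x_0-x_0',\,x_1-x_1'\rangle=t(1-t)\,|x_1-x_0-w_t(y)|^2. \tag{7}$$
Take expectations. ∎

*Proof of Theorem 4.6.* Predict $U$ by $w_t(Y_t)$. Since $\mathbb E|SZ|^2=2d\sigma^2$, Lemma B.3 gives
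$$\mathsf R_\pi(t)\le\frac{\Delta(\pi)}{t(1-t)}+\frac{4d\sigma^2}{t^2(1-t)^2}.$$
We have $\lambda\le4L/n$. If $\lambda>1$, the claimed bound exceeds $1$ once $C\ge4$, so assume $\lambda\le1$. For $1\le j\le n-2$,
$$h_j=(e^\lambda-1)\,t_j(1-t_{j+1})\le2\lambda\,t_j(1-t_j).$$
It follows that
$$\sum_{j=1}^{n-2}h_j^2\,\mathsf R_\pi(t_j)\le2\lambda\Delta(\pi)+16n\lambda^2d\sigma^2\le\frac{8L\Delta(\pi)+256L^2d\sigma^2}{n}.$$
The two end steps have length at most $e^{-L}$, and $\mathsf R_\pi\le\mathbb E|U|^2\le2m_2$. Together they contribute at most $4m_2e^{-2L}\le4\sigma^2/n$. Theorem 4.2(i) gives the first claim, and (1) gives the second. ∎

### B.6 Theorem 4.8

Let $q_1$ be the translate of $q_0$ by $b$. Translating the target batch changes the cost matrix only by row and column terms, so the plan is unchanged. The substitution $y\mapsto y-tb$ commutes with Euler's method and preserves $\Delta$ and the loss. We may therefore assume $b=0$.

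Swapping the two batches transposes the plan, so $(X_0,X_1)$ is exchangeable. Hence
$$u_{1-t}=-u_t,\qquad \Delta=\mathbb E|U|^2,\qquad \mathsf R_\pi(t)=\Delta-\mathbb E|u_t(Y_t)|^2. \tag{8}$$
Both upper bounds follow from (8) and (2). Below, constants depend only on $d$, $\sigma$ and the convex hull $\mathcal K$ of the support.

*Step 1: the velocity has size $O(\Delta)$.* For $r\ge1$, direct computation gives
$$|\nabla\varphi_r(x)|+\|\nabla^2\varphi_r(x)\|_{\rm op}\le2\Big(1+\frac{|x|^2}{r^2}\Big)\varphi_r(x),\qquad \frac{\varphi_{r+1}(x)}{\varphi_r(x)}\ge2^{-d/2}e^{|x|^2/(4r^2)}.$$
So these derivatives are at most $C\varphi_{r+1}$. Integrating against $e^{1-r}dr$ and rescaling by $\sigma$ gives $|\nabla\kappa|+\|\nabla^2\kappa\|_{\rm op}\le C\kappa$. In particular, $|\nabla\rho_t|\le C\rho_t$, and $\kappa(y-x)\le C\rho_t(y)$ for all $x\in\mathcal K$ and all $y$.

By exchangeability,
$$\rho_t(y)u_t(y)=\tfrac12\,\mathbb E\Big[U\big(\kappa(y-X_0-tU)-\kappa(y-X_0-(1-t)U)\big)\Big].$$
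The mean value theorem bounds this expression and its gradient by $C\Delta\rho_t(y)$. Therefore
$$|u_t(y)|+\|\nabla u_t(y)\|_{\rm op}\le\beta:=C\Delta\qquad\text{for all }t,y.$$
For small $\Delta$ we have $\beta\le1$, and (8) gives $\mathsf R_n\ge\Delta/2$.

*Step 2: all steps except the first cancel in pairs.* Let $h=1/n$, and put $e_j=\widehat Y_{n+1-j}-\widehat Y_j$ for $1\le j\le\lceil n/2\rceil$. Then $e_{\lceil n/2\rceil}=0$; for even $n$ this uses $u_{1/2}=0$. For smaller $j$, (8) gives
$$e_j=e_{j+1}+h\big(u_{t_j}(\widehat Y_j)-u_{t_j}(\widehat Y_{n-j})\big).$$
Since $|\widehat Y_j-\widehat Y_{n-j}|\le|e_{j+1}|+h\beta$, we have $|e_j|\le(1+h\beta)|e_{j+1}|+h^2\beta^2$. Iterating at most $n/2$ times yields $|e_1|\le h\beta^2$, that is,
$$\big|\widehat Y_n-\widehat Y_0-h\,u_0(\widehat Y_0)\big|\le h\beta^2. \tag{9}$$

*Step 3: a test function detects the first step.* Let $g(y)=|y|^2\chi(y/N)$, where $\chi$ is a smooth compactly supported cutoff equal to $1$ near the origin. The Hessian of $g$ is bounded uniformly in $N$ and equals $2I$ on a growing ball. So we can fix $N$ such that $\bar g=g*\kappa$ satisfies $\nabla^2\bar g\succeq I$ on $\mathcal K$. By exchangeability,
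$$\mathbb E\langle\nabla g(Y_0),u_0(Y_0)\rangle=\mathbb E\langle\nabla\bar g(X_0),U\rangle=-\tfrac12\mathbb E\langle\nabla\bar g(X_1)-\nabla\bar g(X_0),U\rangle\le-\frac\Delta2 .$$
Since $\rho_1=\rho_0$, Taylor's formula and (9) give
$$\mathbb Eg(\widehat Y_n)-\mathbb Eg(Y_1)\le-\frac{\Delta}{2n}+\frac{C\Delta^2}{n}\le-\frac\Delta{4n}$$
for small $\Delta$. As $g$ is bounded, $\operatorname{err}_n\ge c\Delta/n$. ∎

### B.7 Theorem 4.9

*Step 1: the hidden Gaussian.* Subtracting the batch mean from every source point changes the cost matrix only by row and column terms. The plan thus depends only on the targets and the centered sources. The mean of a Gaussian batch is independent of both. Hence
$$X_0=\widetilde X_0+k^{-1/2}Z,$$
where $Z\sim\gamma$ is independent of $(\widetilde X_0,X_1)$.

Put $s=t/(1-t)$, $W_s=Y_t/(1-t)=X_0+sX_1$ and $m_s(w)=\mathbb E[X_1\mid W_s=w]$. This is the static setting with $A=\widetilde X_0+sX_1$, target $X_1$ and $S^2=1/k$. The velocity
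$$u_t(y)=\frac{m_s\big(y/(1-t)\big)-y}{1-t}$$
is therefore smooth. Substitution shows that the Euler step from $t_j$ to $t_{j+1}<1$ is exactly $w\mapsto w+\eta_jm_{s_j}(w)$, where $\eta_j=s_{j+1}-s_j$.

Let $M(s)=\mathbb E|X_1-m_s(W_s)|^2=(1-t)^2\mathsf R_\pi(t)$. Then $M\le D^2$ and $\mathsf M=\sup_ss^2M(s)$. The predictor $W_s/s$ shows that $\mathsf M\le d$.

*Step 2: the Jacobian.* We have $\mathbb E\exp\big((|Z|^2-d)/(4\sqrt d)\big)\le e^{1/8}$, and so
$$\mathbb E\big(|Z|^2-d-16\sqrt d\,L\big)_+\le5\sqrt d\,e^{-4L}.$$
Since $|X_1-m_s|\le D$, Lemma 3.1(iii) gives
$$\mathbb E\|\nabla m_s(W_s)\|_F^2\le k\sqrt d\,\big(8L\,M(s)+3D^2e^{-4L}\big).$$

*Step 3: summation.* As in B.5, we may assume $\lambda\le1$. Proposition 4.1 and the telescoping argument of B.3 give
$$\operatorname{TV}(\widehat Y_{n-1},Y_{t_{n-1}})\le Ck\sqrt d\sum_{j=0}^{n-2}\eta_j^2\big(L\,M(s_j)+D^2e^{-4L}\big).$$
Here $\eta_0=e^{-L}$ and $\sum_j\eta_j=e^L$. So both $\eta_0^2M(0)$ and $\sum_j\eta_j^2D^2e^{-4L}$ are at most $D^2e^{-2L}\le1/(kn)$. For $j\ge1$ we have $\eta_j\le2\lambda s_j$, which gives
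$$\sum_{j\ge1}\eta_j^2M(s_j)\le4n\lambda^2\mathsf M\le\frac{64L^2\mathsf M}n .$$
This proves the main bound.

*Step 4: finite targets.* For a Gaussian source and a finitely supported target, Boïté et al. (2026, §3.2) prove that $\Delta(\pi_{k,0})\le C_{q_1}/k$. Lemma B.3 then gives $M(s)\le C_{q_1}/(2ks)$.

Predicting $X_1$ by the atom nearest to $W_s/s$ fails only if $|X_0|/s$ is at least half the minimal distance between atoms. Hence $M(s)\le Ce^{-cs^2}$, with constants depending on $q_1$.

Use the first bound for $s\le C'\sqrt{\log(2k)}$ and the second beyond that point, with $C'$ large. This gives $k\mathsf M\le C_{q_1}\sqrt{\log(2k)}$, after enlarging $C_{q_1}$. ∎
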